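# Chaos in weakly coupled type-I oscillators through time-shifted common inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weak noise shared by identical oscillators normally synchronizes them and erases the memory of their initial state. We prove that unequal arrival times can reverse this. We consider finite networks of type-I phase oscillators, coupled by smooth even pulses and driven by shifted copies of one white noise, with coupling, detuning and noise all weak. For $N\ge3$ identical, globally coupled oscillators with shifts that are distinct modulo the period, there are exactly two possibilities. If the shifts match a locked pattern of the averaged noiseless network, the input synchronizes the network to that pattern. Otherwise, however small the shifts are, noise that is weak enough relative to the coupling produces a positive Lyapunov exponent. The same chaos occurs, for almost all shifts, in every connected undirected network of $N\ge3$ oscillators made of homogeneous populations, provided that each population has at least two members and one is coupled internally. This follows from a criterion in terms of mean frequencies that needs no integrability. Under explicit non-resonance conditions, one sufficiently dominant reciprocal link also makes any strongly connected network chaotic.

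## I. Introduction

Identical limit-cycle oscillators that receive the same weak noise converge to a single trajectory [2,3]. The Lyapunov exponent is negative, so the response is also *reliable*: it is determined by the input and not by the initial state. Complete synchrony persists in ensembles with global sinusoidal coupling, even if the coupling is slightly repulsive [4,5].

A signal rarely reaches all of its targets at once. Bolhasani, Azizi, Valizadeh and Perc [1] asked what a difference in arrival times does to two pulse-coupled type-I oscillators. From an averaged equation for the phase difference they found a resonance: synchrony is best when the time shift equals the lag selected by the deterministic dynamics. Away from resonance, the distribution of the phase difference broadens. This leaves open what happens in networks. It also leaves open whether the input still determines the response, which the distribution of phase differences cannot tell.

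The second question concerns the sign of a Lyapunov exponent. Lin, Shea-Brown and Young [6] observed positive exponents numerically in a driven pair of oscillators and attributed them to shear. Noise-induced instability is understood for integrable Hamiltonian systems [7,8]. Bedrossian, Blumenthal and Punshon-Smith [9] proved it for a class of non-integrable Markov systems in which a scaling symmetry supplies the shear. Liu, Liu and Zhang [10] recently gave sharp criteria when both drift and noise preserve volume. These results do not cover time-shifted inputs. The phases are not a Markov process, the noise contracts volume, and the network has no scaling symmetry.

Here we show that missing the resonance can make a network chaotic. For identical, globally coupled oscillators with distinct shifts, we find exactly which shifts do so at weak noise. We also prove chaos for networks of populations whose deterministic dynamics we cannot solve. The main new tool says that, in a connected undirected network with non-resonant shifts, weak noise produces chaos as soon as the noiseless mean frequencies take infinitely many values. Its proof starts from the Fisher information method of Ref. [9]. All conclusions about Lyapunov exponents transfer to the original, unaveraged equations when the perturbations are sufficiently weak.

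## II. Mathematical framework

We consider $N\ge2$ oscillators,

$$
d\theta_k=\Big[1+\varepsilon\omega_k+\varepsilon Z(\theta_k)\sum_j g_{kj}P(\theta_j)\Big]dt+\sqrt{\varepsilon D}\,Z(\theta_k)\circ dW(t-\tau_k). \tag{1}
$$

Here $Z=1-\cos\theta$ is the type-I phase sensitivity, $W$ is one two-sided Brownian motion, $\tau_k\ge0$, $D>0$ and $g_{kk}=0$. The pulse $P$ is smooth, even and $2\pi$-periodic. Its mean is $p_0$, and we normalize the mean of $P\cos\theta$ to one. The network is *undirected* if $g_{kj}=g_{jk}$. Connectivity refers to the nonzero weights.

To give Eq. (1) a meaning, write its drift as $1+\varepsilon G_k(\theta)$. Let $\psi_{s,t}$ be the stochastic flow of a single oscillator, $dy=dt+\sqrt{\varepsilon D}\,Z(y)\circ dW(t)$. The solution is defined by variation of constants:

$$
\theta_k(t)=\psi_{-\tau_k,\,t-\tau_k}(x_k(t)),\qquad \dot x_k=\frac{\varepsilon G_k(\theta)}{\psi'_{-\tau_k,\,t-\tau_k}(x_k)} .
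$$

This is an ordinary differential equation with random coefficients. For a smooth input it gives the classical solution.

In the shifted phases $y_k\approx\theta_k+\tau_k$, on the time scale $1/\varepsilon$, averaging leads to

$$
dy=F(y)\,dt+\sqrt{D/2}\,\big[X_1(y)\circ dW_1+X_2(y)\circ dW_2\big], \tag{2}
$$

$$
F_k(y)=\omega_k+\sum_j g_{kj}H(y_k-y_j-\tau_k+\tau_j),\qquad H(\varphi)=p_0-\cos\varphi .
$$

Here $X_1=(\cos y_k)_k$, $X_2=(\sin y_k)_k$, and $W_1,W_2$ are independent Brownian motions. For $p_0=1$, the function $H$ is, up to normalization, the coupling function of Ref. [1].

A vector field $Y$ on the torus $\mathbb T^N$ also moves tangent vectors $v$ and their directions. We denote its lift by $\tilde Y$. The lift of Eq. (2) has generator

$$
\mathcal L=\tilde F+\tfrac D4(\tilde X_1^2+\tilde X_2^2).
$$

Let $\Lambda_-$ and $\Lambda_+$ be the least and greatest values of the Furstenberg–Khasminskii integral $\nu(\mathcal L\log|v|)$, as $\nu$ ranges over the stationary probability measures on $\mathbb S=\mathbb T^N\times S^{N-1}$. These numbers control the original system for all time.

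**Proposition 1.** *Fix all parameters except $\varepsilon$. There is a deterministic $\kappa(\varepsilon)$, tending to zero with $\varepsilon$, such that the following holds almost surely for each initial state.*

*(a) For each nonzero infinitesimal perturbation $\delta\theta$, all limit points of $t^{-1}\log|\delta\theta(t)|$ lie in $[\varepsilon(\Lambda_--\kappa),\,\varepsilon(\Lambda_++\kappa)]$.*

*(b) If $\Lambda_->\kappa$, the solution from any other given initial state, with the same input, does not converge to $\theta(t)$.*

*(c) Each limit point of the time average of $e^{i(\theta_k+\tau_k-\theta_j-\tau_j)}$ is within $\kappa$ of $\nu(e^{i(y_k-y_j)})$ for some stationary $\nu$.*

We call the network *chaotic* if $\Lambda_->0$. The modulus of the average in (c) is the synchronization index $\gamma_{kj}$. Throughout, $\varepsilon$ is the last parameter to be made small.

It remains to define resonance for a network. Put

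$$
c_k=e^{i\tau_k},\qquad a_{kj}=-\tfrac12 g_{kj}c_j\bar c_k,\qquad \Omega_k=\omega_k+\sum_j g_{kj}H(\tau_k-\tau_j).
$$

Thus $\Omega_k$ is the frequency of oscillator $k$ when the phase lags equal the input lags. A partition of the oscillators is *resonant* if, whenever $k$ and $l$ share a block,

$$
\Omega_k=\Omega_l,\qquad \sum_{j\in B}a_{kj}=\sum_{j\in B}a_{lj}\quad\text{for every other block }B. \tag{3}
$$

Equivalently, $F$ preserves the set on which $y_k=y_l$ within blocks, as for the balanced partitions of Ref. [15]. The shifts are *non-resonant* if only the partition into single oscillators is resonant.

This holds whenever the $\Omega_k$ are pairwise distinct. In a strongly connected network with $N\ge3$, every pair $k,l$ receives a link from a third oscillator, so $\Omega_k-\Omega_l$ is a nonconstant analytic function of $\tau$. Almost all shifts are then non-resonant.

## III. Results

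We begin with full resonance. Let $J$ be the Jacobian of $F$ on the diagonal $y_1=\dots=y_N$. Its rows sum to zero, and $J_{kj}=g_{kj}\sin(\tau_k-\tau_j)$ for $j\ne k$.

**Proposition 2.** *Suppose that $\Omega_1=\dots=\Omega_N$ and that no eigenvalue of $J$ has positive real part. Then, for every $D>0$, all stationary measures lie over the diagonal and $\Lambda_+\le-D/4$. In particular, $\gamma_{kj}\to1$ as $\varepsilon\to0$.*

Off resonance, the single input spreads through all $N$ degrees of freedom.

**Proposition 3.** *Suppose that the network is strongly connected and the shifts are non-resonant. Then $\mathcal L$ satisfies the parabolic Hörmander condition on $\mathbb S$ and has a unique stationary measure, which has a smooth density.*

In this case each $\gamma_{kj}$ with $k\ne j$ has a limit smaller than one. Also $\Lambda_-=\Lambda_+=:\Lambda$ is the top Lyapunov exponent of Eq. (2).

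In an undirected network, the noiseless flow $\Phi_t$ of $F$ preserves the normalized Lebesgue measure $m$. With the phases lifted to $\mathbb R^N$, the vector of mean frequencies

$$
r(y)=\lim_{t\to\infty}\frac{\Phi_t(y)-y}{t}
$$

therefore exists almost everywhere.

**Theorem 1.** *Let the network be undirected and connected, and let the shifts be non-resonant. Assume one of the following.*

*(a) There is no finite set that contains $r(y)$ for almost every $y$.*

*(b) The derivative of the noiseless flow is not bounded in probability: $\lim_{M\to\infty}\sup_t m\{\|\nabla\Phi_t\|>M\}>0$.*

*Then $\Lambda/D\to+\infty$ as $D\to0$. In particular, the network is chaotic for all sufficiently small $D$.*

Some hypothesis of this kind is needed. For a detuned symmetric pair, $\Phi_t$ is smoothly conjugate to a rotation, so $\Lambda=O(D)$.

Condition (b) holds if the noiseless flow has a positive exponent on a set of positive measure, which simulations suggest is typical of large conservative networks [11]. Condition (a) has the advantage that it can be verified without estimating any derivative.

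We verify it for *networks of populations*. The oscillators are divided into groups $\mathcal P_1,\dots,\mathcal P_n$. The frequency $\omega_k$ depends only on the group of $k$, and $g_{kj}=w_{ab}=w_{ba}$ for distinct $k\in\mathcal P_a$ and $j\in\mathcal P_b$.

**Theorem 2.** *Consider a connected network of populations, each with at least two members, in which $w_{aa}\ne0$ for some $a$. The weights and frequencies are otherwise arbitrary. For all non-resonant shifts, and hence for almost all shifts if $N\ge3$, we have $\Lambda/D\to+\infty$ as $D\to0$.*

For one population with distinct shifts, this gives a complete alternative.

**Corollary.** *Let $N\ge3$ identical oscillators be coupled all-to-all with weight $g\ne0$.*

*(a) If the $c_k$ are all equal, or if $\sum_k c_k=0$, then the conclusions of Proposition 2 hold for every $D>0$.*

*(b) If the $c_k$ are distinct and $\sum_k c_k\ne0$, then the network is chaotic for all sufficiently small $D$.*

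For example, take a traveling input with $\tau_k=k\tau$. It synchronizes the network for $\tau=0$ and for $\tau=2\pi/N$. For every $\tau$ strictly between these values, it produces chaos at weak noise.

Finally, we allow arbitrary directed wiring and any value of $D$.

**Theorem 3.** *Consider a strongly connected network whose $\Omega_k$ are pairwise distinct. If $N\ge3$, assume also that $H(\tau_1-\tau_2)\ne0$ and*

$$
\Gamma:=\omega_1-\omega_2+(g_{12}-g_{21})H(\tau_1-\tau_2)+p_0\sum_{j\ge3}(g_{1j}-g_{2j})\ne0 .
$$

*Add $K$ to both $g_{12}$ and $g_{21}$. Then, for every $D>0$, $\Lambda\to+\infty$ as $K\to\infty$.*

For $N=2$ we have $\Gamma=\Omega_1-\Omega_2$, so the hypothesis is just that the shift is not a deterministic locking lag. In this case the law of $y_1-y_2$ under Eq. (2) does not depend on $K$. The pair becomes chaotic with no change in the phase-difference distribution, the quantity studied in Ref. [1]. If the shift equals a stable locking lag, Proposition 2 gives a negative exponent for every $K$.

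At fixed $D$ and $K$, the chaos in Theorems 1–3 survives all sufficiently small changes of weights, frequencies and shifts. Indeed, limits of stationary measures are stationary, so $\Lambda_-$ is lower semicontinuous in these parameters.

## IV. Summary

We have shown that the timing of a common input can decide whether a network of weakly coupled type-I oscillators has a reproducible response. For three or more identical, globally coupled oscillators with distinct shifts, weak noise gives synchronization at resonance and chaos at all other shifts. Chaos also holds off resonance for the population networks of Theorem 2, and for networks with one dominant reciprocal link under the conditions of Theorem 3.

The thresholds in $D$, $K$ and $\varepsilon$ are not explicit and depend on the network and the shifts. The transfer to Eq. (1) is proved for smooth pulses, which may be arbitrarily narrow, and not for Dirac pulses. For a general undirected graph, the weak-noise result remains conditional on (a) or (b) of Theorem 1.

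## Appendix

### A. Proof of Proposition 1

The following change of variables is a nonlinear analogue of the reduction of input delays in control theory [14]. Let $\Psi_t$ act on the $k$th coordinate by $\psi_{t-\tau_k,t}$, and set

$$
y=\Psi_t(\theta),\qquad v=\nabla\Psi_t(\theta)\,\delta\theta,\qquad G_t=(\Psi_t)_*G .
$$

Then $y_k=\psi_{-\tau_k,t}(x_k(t))$, where $x$ is $C^1$ in time and adapted to the past of $W$. The Itô–Wentzell formula [13] gives the exact equation

$$
dy=[R+\varepsilon G_t(y)]\,dt+\sqrt{\varepsilon D}\,V(y)\circ dW(t), \tag{A1}
$$

with $R=(1,\dots,1)$ and $V=R-X_1$. The vector $v$ solves its linearization.

The process $\Psi_t$ is stationary and ergodic. By the standard estimates for stochastic flows [13], the $C^3$ norms of $\Psi_t^{\pm1}$ have moments of all orders, also after a supremum over $t\in[0,1]$. Moreover, $\Psi_0$ tends to translation by $\tau$ in these moments as $\varepsilon\to0$. Hence $\log\|\nabla\Psi_t^{\pm1}\|_\infty=o(t)$, and $v$ has the same growth rates as $\delta\theta$. The error

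$$
\Delta_t=\|G_t-G(\cdot-\tau)\|_{C^1}+\sup_\theta|\Psi_t(\theta)-\theta-\tau|
$$

has time average $\mathbb E\Delta_0$, which tends to zero with $\varepsilon$.

Let $\mathcal A$ be the lift of $G(\cdot-\tau)$ plus $\frac D2\tilde V^2$. If $u$ is a smooth function on $\mathbb S$, or if $u=\log|v|$, Itô's formula gives

$$
du=[Ru+\varepsilon\mathcal Au+\varepsilon O(\Delta_t)]\,dt+\sqrt{\varepsilon D}\,\tilde Vu\,dW. \tag{A2}
$$

The stochastic integral is $o(t)$ because $\tilde Vu$ is bounded. Using a countable dense set of test functions, we see that almost surely every limit point $\nu$ of the empirical measures on $\mathbb S$ satisfies

$$
|\nu(Ru+\varepsilon\mathcal Au)|\le C\varepsilon\,\mathbb E\Delta_0\,\|u\|_{C^1}\quad\text{for all smooth }u.
$$

These inequalities define a deterministic set of measures. Any limit $\nu$ of its elements as $\varepsilon\to0$ is invariant under the rotation generated by $R$. It also satisfies $\nu(\mathcal Au)=0$ whenever $Ru=0$.

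The rotation average of $\mathcal A$ is $\mathcal L+\frac D2R^2$, so $\nu(\mathcal Au)=\nu(\mathcal Lu)$ whenever $Ru=0$. This includes $u=\log|v|$. For any smooth $u$ with rotation average $\bar u$, it follows that $\nu(\mathcal Lu)=\nu(\mathcal L\bar u)=0$. Thus $\nu$ is stationary. Compactness of the set of probability measures now gives (c), and Eq. (A2) with $u=\log|v|$ gives (a).

For (b), choose lifts of two distinct solutions $\theta,\theta'$. There are countably many choices. Put $v=\Psi_t(\theta')-\Psi_t(\theta)\ne0$. Equation (A2) still holds, with a bounded diffusion coefficient and an additional drift error of size at most $C|v|(1+\|G_t\|_{C^2})$. Also,

$$
|v|\le\|\nabla\Psi_t\|_\infty|\theta'-\theta|.
$$

On the event $\theta'-\theta\to0$, the additional error therefore has time average zero. The preceding argument then makes $|v|$ grow exponentially, contradicting the last inequality. ∎

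### B. Proof of Proposition 2

We use the standard combination of local stability and accessibility (cf. Ref. [16]). Near the diagonal, let $x$ be the class of $y$ modulo $R$. Choose a Euclidean norm on this quotient with $\langle Jx,x\rangle\le\frac D{16}|x|^2$.

The noise part of the generator on $\mathbb T^N$ is $\frac D4\sum\cos(y_k-y_j)\partial_k\partial_j$. On functions of $x$ it equals $\frac D4\sum(x_kx_j+O(|x|^4))\partial_k\partial_j$. Hence

$$
\mathcal L|x|^{1/2}\le\Big(\frac D{32}-\frac D{16}+O(|x|)\Big)|x|^{1/2}.
$$

By the supermartingale inequality, solutions starting in a small neighborhood of the diagonal converge to it with probability at least $1/2$.

For any initial state, some combination $X_1\cos s+X_2\sin s$ drives all coordinates to one point. It suffices that no coordinate lies at its repelling point. By the support theorem and compactness, the neighborhood is reached within a fixed time with probability bounded below. The Markov property gives almost sure convergence to the diagonal.

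On the diagonal, $v(t)=e^{Jt}v(0)\exp(\sqrt{D/2}\,W_3(t)-Dt/4)$ for a Brownian motion $W_3$. Thus $\Lambda_+\le-D/4$. ∎

### C. Proof of Proposition 3

*Step 1: brackets.* Let $\mathfrak g$ be the complex span of $X_1$, $X_2$ and all their iterated brackets with $F,X_1,X_2$. Use the coordinates $z_k=e^{iy_k}$, and write $\partial_k=\partial/\partial z_k$ in Steps 1–3. Then $\mathfrak g$ contains $e_-=\sum\partial_k$ and $e_+=\sum z_k^2\partial_k$. Since $z_k^2/z_j=(z_k-z_j)^2/z_j+2z_k-z_j$,

$$
-iF=\sum_j z_j^{-1}Q_j+L,\qquad Q_j=\sum_k a_{kj}(z_k-z_j)^2\partial_k,
$$

where $L$ is a linear field with $[e_-,L]=\sum\Omega_k\partial_k$. As $[e_-,Q_j]=0$, repeated brackets with $e_-$ show that $\mathfrak g$ contains

$$
\sum_k\Omega_k\partial_k-\sum_j z_j^{-2}Q_j
\qquad\text{and}\qquad
\sum_j u(z_j)Q_j \tag{A3}
$$

for every $u\in z^{-3}\mathbb C[z^{-1}]$. By Hermite interpolation, such a $u$ can have any prescribed finite jets at finitely many distinct points of the circle.

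*Step 2: the coordinates can be separated.* Take any orbit of the group generated by the flows of $F,X_1,X_2$. Choose on it a point with the largest number of distinct coordinates, and partition the indices by equality of coordinates.

By maximality, compositions of short flows cannot split a block. Hence, at this point, every field of $\mathfrak g$ has equal components within each block. Apply this to Eq. (A3), with $u$ equal to one on a block $B$ and zero on the other blocks. This gives the second condition in Eq. (3). The first field of Eq. (A3) then gives the first condition. By non-resonance, all coordinates of the point are distinct.

*Step 3: all first jets occur at such a point.* Let $\hat{\mathfrak g}$ be the Lie algebra of germs at this point whose jet of each finite order is the jet of an element of $\mathfrak g$. By interpolation, it contains $Q_j$, $z_jQ_j$ and $z_j^{-2}Q_j$ for each $j$. It therefore contains $\sum\Omega_k\partial_k$.

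Let $\mathcal B=\{\beta\in\mathbb C^N:\sum\beta_k\partial_k\in\hat{\mathfrak g}\}$. If $\beta\in\mathcal B$, a bracket with $e_+$ gives $\sum\beta_kz_k\partial_k\in\hat{\mathfrak g}$. One more bracket shows that $\mathcal B$ is closed under coordinatewise products. Since it contains the constants, $\mathcal B$ consists of the vectors that are constant on the blocks of some partition.

We already know that $\Omega\in\mathcal B$. For a block $B$ and $j\notin B$, two brackets of $Q_j$ with $\sum_{k\in B}\partial_k$ give $2\sum_{k\in B}a_{kj}\partial_k$. So $a_{kj}$ is constant over $k\in B$. The partition is therefore resonant, and its blocks are single oscillators.

Thus $\partial_k$ and $z_k\partial_k$ belong to $\hat{\mathfrak g}$. For $k\ne j$, two brackets of $z_jQ_j$ with $\partial_k$ give $2a_{kj}z_j\partial_k$. Brackets along directed paths give every $z_j\partial_k$. Hence $\mathfrak g$ realizes every first jet, and its real elements realize every real first jet. Their lifts span the tangent space of $\mathbb S$ at all points over the chosen one. The same is true for the frame bundle $\mathbb T^N\times SO(N)$, on which derivatives act through Gram–Schmidt orthonormalization.

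Spanning propagates along orbits by the usual analyticity argument [18]. If a covector at a point annihilates the lifts of $\mathfrak g$, then it annihilates their pullbacks by the flow of any generator, because all time derivatives vanish at time zero. So the set where spanning fails is invariant, and by Step 2 it is empty.

This proves Hörmander's condition on both bundles. Stationary measures have smooth densities, and the processes are strong Feller.

*Step 4: uniqueness.* Let $\Sigma\subset\mathbb S$ be the support of an ergodic stationary measure. By the support theorem, it is invariant under the forward flow of $\tilde F$ and under the Möbius group generated by $X_1,X_2$ (see Ref. [17]). Points with distinct coordinates and all $v_k\neq0$ are dense in $\Sigma$.

Choose such a point and a link $g_{lk}\ne0$. The Möbius flow that repels from $y_k$ collapses the other coordinates and turns $v$ toward $s\mathbf e_k$, where $s=\operatorname{sgn}v_k$. Applying further Möbius maps, we find $(y,s\mathbf e_k)\in\Sigma$ for every $y$ whose coordinates other than $y_k$ coincide.

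On these states $\partial F_l/\partial y_k$ takes both signs. A short flow along $\tilde F$ therefore produces a point of $\Sigma$ with $v_l>0$. Repeating the collapse with $l$ in place of $k$ gives $(0,\mathbf e_l)\in\Sigma$. Distinct ergodic measures of a strong Feller process have disjoint supports, so there is only one. ∎

### D. Proof of Theorem 1

We use the following result of Ref. [9] (Proposition 1.4 and Theorem 1.10 of the arXiv version), specialized to Eq. (2). Suppose that the lifted fields satisfy the parabolic Hörmander condition, and that the processes on $\mathbb T^N$ and $\mathbb S$ have unique, absolutely continuous stationary measures. Then the stationary density $f_D$ on $\mathbb S$ satisfies

$$
I_D:=\sum_{k=1}^2\int\frac{|\tilde X_k^*f_D|^2}{f_D}=\frac4D\,(N\Lambda-2\Lambda_\Sigma),
\qquad
\|f_D\|_{W^{s,1}}\le C(1+\sqrt{I_D}). \tag{A4}
$$

Here the star denotes the formal adjoint, $\Lambda_\Sigma$ is the sum of the exponents, and $s>0$ and $C$ do not depend on $D\le2$.

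Proposition 3 supplies the hypotheses, since every stationary measure on $\mathbb T^N$ lifts to one on $\mathbb S$. As $\operatorname{div}F=0$ and $\sum_kX_k\operatorname{div}X_k=-N$, we have $\Lambda_\Sigma=-ND/4$.

Suppose that $\Lambda/D$ is bounded above along a sequence $D\to0$. We show that (a) and (b) both fail.

*Step 1: an invariant density.* By Eq. (A4), a subsequence of $f_D$ converges in $L^1$ to a density $f$. The corresponding measure $\nu$ is invariant under the lift of $\Phi_t$. The Cauchy–Schwarz inequality gives, in the limit,

$$
|\nu(\tilde X_ku)|\le C\|u\|_{L^2(\nu)}\quad\text{for all smooth }u. \tag{A5}
$$

By invariance, the same inequality holds for every field $Y$ in the family

$$
\mathcal Y=\{(\Phi_t)_*X_k:\ t\in\mathbb R,\ k=1,2\}.
$$

Thus the distributional derivative $\tilde Yf$ is in $L^1$.

With $dv$ the uniform probability on the sphere, put

$$
\rho(y)=\int f\,dv,\qquad \rho_M(y)=\int(f-M)_+\,dv .
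$$

The chain rule and integration by parts in $v$ give $Y\rho_M\in L^1$ for $M\ge0$, with

$$
|Y\rho_M|\le\int_{\{f>M\}}(|\tilde Yf|+C_Yf)\,dv.
$$

Hence $\rho_M\to0$ and $Y\rho_M\to0$ in $L^1$ as $M\to\infty$.

*Step 2: $\rho$ is positive.* Let $\rho^D$ be the marginal of $f_D$. Test its Fokker–Planck equation with $1/(\rho^D+\eta)$. The drift term vanishes because $\operatorname{div}F=0$. What remains gives

$$
\sum_k\|X_k\log(\rho^D+\eta)\|_2^2\le\sum_k\|\operatorname{div}X_k\|_2^2 .
$$

This bound passes to $\rho$. As $\eta\to0$, the function $\log(\rho+\eta)/\log\eta$ converges in $L^1$ to the indicator of $\{\rho=0\}$. That indicator is therefore annihilated by $X_1$ and $X_2$. It is also annihilated by $F$, and so by all brackets. It must be constant, so $\rho>0$ almost everywhere. The same bound now gives $X_k\rho/\rho\in L^2$.

*Step 3: returns to a good set have bounded derivative.* For $\delta,M>0$, let $\mathcal G=\{\rho>\delta,\ \rho_M<\delta/8\}$. We claim that, for each $t$ and almost every $y$,

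$$
y\in\mathcal G\ \text{ and }\ \Phi_ty\in\mathcal G\quad\Longrightarrow\quad\|\nabla\Phi_t(y)\|\le C(\delta,M). \tag{A6}
$$

Write $A=\nabla\Phi_t(y)$. Since $\det A=1$, invariance gives $\rho(\Phi_ty)=\rho(y)$ and

$$
f(\Phi_ty,Av/|Av|)=f(y,v)\,|Av|^N .
$$

With respect to $f(y,v)\,dv$, each of the following sets has mass less than $\rho(y)/4$:

$$
\{f(y,v)>2M\},\qquad\{f(y,v)<\delta/4\},\qquad\{f(\Phi_ty,Av/|Av|)>2M\}.
$$

The remaining directions have uniform measure at least $\delta/(8M)$ and satisfy $|Av|^N\le8M/\delta$. For some unit vector $v_0$ we have $|Av|\ge\|A\|\,|\langle v,v_0\rangle|$ for all $v$. This proves Eq. (A6).

By Steps 1 and 2, $m(\mathcal G)$ can be made arbitrarily close to one. Thus (b) fails.

*Step 4: a cutoff.* The bound (A6) alone does not prevent $r$ from jumping on a null set. We exclude such jumps with a differentiable cutoff.

Let $U$ be the open set where the span of $\mathcal Y$ has its largest dimension. By analyticity in $t$, this span equals that of the trigonometric polynomial fields $\operatorname{ad}_F^nX_k$. So $U$ is the complement of a proper real algebraic set. It has full measure and finitely many components.

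For a nonnegative $\zeta\in C_c^\infty(U)$, define

$$
\chi=\zeta\cdot\big(\min\{\rho-\delta,\ \delta/8-\rho_M\}\big)_+ .
$$

This function is bounded and vanishes outside $\mathcal G$. For $Y\in\mathcal Y$, its derivative $Y\chi$ is integrable and vanishes almost everywhere on $\{\chi=0\}$.

Near the support of $\zeta$, the span of $\mathcal Y$ has constant dimension and is generated by finitely many fields $Y_1,\dots,Y_p\in\mathcal Y$. Therefore

$$
|Y\chi|\le C|Y|\sum_j|Y_j\chi|\qquad\text{for all }Y\in\mathcal Y,
$$

with one constant $C$.

Let $X$ be $X_1$ or $X_2$, and put $r_t=(\Phi_t(y)-y)/t$. Apply the last inequality to $Y=(\Phi_t)_*X$ and use Eq. (A6). We obtain a nonnegative $b\in L^1$, independent of $t$, such that

$$
|X(\chi\circ\Phi_t)|\le b\circ\Phi_t,\qquad(\chi\circ\Phi_t)\,|Xr_t|\le C/t\qquad\text{on }\{\chi>0\}. \tag{A7}
$$

*Step 5: $r$ is locally constant.* Let $\chi_T$, $b_T$ and $q_T$ be the averages over $t=1,\dots,T$ of $\chi\circ\Phi_t$, $b\circ\Phi_t$ and $(\chi\circ\Phi_t)r_t$. By the ergodic theorem, they converge in $L^1$ to $\bar\chi$, $\bar b$ and $\bar\chi r$. The bar denotes conditional expectation given the $\Phi_1$-invariant sets.

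The functions $b\circ\Phi_t$ are uniformly integrable, and $r_t\to r$ boundedly. Hence Eq. (A7) implies

$$
Xq_T-r\,X\chi_T\to0\quad\text{in }L^1(\{\chi>0\}). \tag{A8}
$$

Also, $\bar\chi>0$ almost everywhere on $\{\chi>0\}$. Since $\bar b/\bar\chi$ is invariant,

$$
\int_{\{\bar\chi>0\}}\chi\,\frac{\bar b}{\bar\chi}\,dm=\int_{\{\bar\chi>0\}}\bar b\,dm<\infty. \tag{A9}
$$

Now restrict to almost every integral curve of $X$. Along a subsequence, the above convergences hold in $L^1_{\rm loc}$ on the curve. Functions with an integrable $X$-derivative have absolutely continuous versions there.

Let $I$ be a compact interval of the curve on which the continuous version of $\chi$ is positive. On $I$ we have $|\chi_T'|\le b_T$ and $|q_T'|\le C(b_T+1)$. Both sequences are therefore equicontinuous and converge uniformly, and $|\bar\chi'|\le\bar b$.

By Eq. (A9), $\bar\chi'/\bar\chi$ is integrable on $I$. Thus $\bar\chi$ has no zero on $I$, and $q_T/\chi_T\to r$ in $L^\infty(I)$. By Eq. (A8),

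$$
\Big(\frac{q_T}{\chi_T}\Big)'=\frac{q_T'-r\chi_T'+(r-q_T/\chi_T)\chi_T'}{\chi_T}\longrightarrow0\quad\text{in }L^1(I).
$$

So $r$ is almost everywhere constant on $I$.

On almost every curve, $\rho$ is continuous and strictly positive by Step 2. By Step 1, $\rho_M\to0$ locally uniformly on the curve, along a subsequence. Every compact interval of the curve inside $U$ therefore qualifies as $I$ for some member of a countable family of cutoffs.

It follows that $X_1r=X_2r=0$ on $U$ in the sense of distributions. Also $Fr=0$. By Hörmander's condition, $r$ is almost everywhere constant on each of the finitely many components of $U$. Thus (a) fails. ∎

### E. Proofs of Theorem 2 and the Corollary

Put $\phi=y-\tau$ and $s_a=\sum_{j\in\mathcal P_a}e^{i\phi_j}$. For $k\in\mathcal P_a$, the noiseless equation is

$$
\dot\phi_k=u_a(\phi_k),\qquad u_a(x)=\beta_a-\sum_bw_{ab}\operatorname{Re}(e^{ix}\bar s_b),
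$$

where $\beta_a$ is a constant. Since $u_a$ is a trigonometric polynomial of degree one, for $k,l\in\mathcal P_a$ we have

$$
\frac d{dt}\log\Big|\sin\frac{\phi_k-\phi_l}2\Big|=\frac{u_a'(\phi_k)+u_a'(\phi_l)}2 .
$$

Fix a cyclic order within each population, and consider the states whose phases are arranged in these orders. Let $d_k\in(0,2\pi)$ be the gap from $\phi_k$ to the next phase of its population. Following Watanabe and Strogatz [12], who treated one population, set $E=-\sum_k\log\sin(d_k/2)$. By symmetry of the weights,

$$
\dot E=-\sum_{k,j}g_{kj}\sin(\phi_k-\phi_j)=0 .
$$

The function $E$ is strictly convex in the gaps and diverges when a gap closes. Its minimum is attained exactly when each population is equally spaced, and then every $s_a$ vanishes.

The sets $A_\eta=\{E<\min E+\eta\}$ are thus open and invariant, and $\sup_{A_\eta}|s_b|\to0$ as $\eta\to0$. They are also invariant under a separate rotation of each population.

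Choose $a$ with $w_{aa}\ne0$, and consider

$$
h=\sum_{k\in\mathcal P_a}(F_k-\beta_a)=-\sum_bw_{ab}\operatorname{Re}(s_a\bar s_b).
$$

Its time average is $\bar h=\sum_{k\in\mathcal P_a}(r_k-\beta_a)$. The separate rotations remove the terms with $b\ne a$ from its integral, so

$$
\int_{A_\eta}\bar h\,dm=\int_{A_\eta}h\,dm=-w_{aa}\int_{A_\eta}|s_a|^2\,dm\ne0 .
$$

On the other hand, $\sup_{A_\eta}|\bar h|\to0$. So $\bar h$ takes arbitrarily small nonzero values on sets of positive measure. Condition (a) of Theorem 1 holds, and Theorem 2 follows.

For the Corollary, note that $\Omega_k=\text{const}-g\operatorname{Re}(\bar c_k\sum_jc_j)$. In case (a), the $\Omega_k$ are equal and $J$ is antisymmetric, so Proposition 2 applies.

In case (b), we check non-resonance. The $\Omega_k$ are not all equal, since a line meets the unit circle in at most two points. A resonant partition therefore has at least two blocks.

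Suppose that one block contains two oscillators $k,l$. Since $c_k\ne c_l$, Eq. (3) forces $\sum_{j\in B}c_j=0$ for every other block $B$. Such a block has at least two members, so the sum over the first block vanishes too. This contradicts $\sum_jc_j\ne0$. Hence Theorem 2 applies. ∎

### F. Proof of Theorem 3

The drift is now $F^K=F+KS$, where

$$
S=H(\varphi)(\mathbf e_1+\mathbf e_2),\qquad\varphi=y_1-y_2-\tau_1+\tau_2,\qquad\operatorname{div}S=0 .
$$

For large $K$, the network is still strongly connected and the $\Omega_k$ are still distinct. Let $\nu_K$ be an ergodic stationary measure on the frame bundle. By Appendix C it has a smooth density $f$. Lifts now refer to this bundle, and $O(1)$ means bounded uniformly in $K$.

*Step 1: an information bound.* We adapt the identity in Eq. (A4) to frames. Testing stationarity with $\log(f+\eta)$ and letting $\eta\to0$ gives

$$
\frac D4\sum_k\int\frac{(\tilde X_kf)^2}{f}=-\nu_K(\operatorname{div}\tilde F^K)+O(1).
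$$

Let $A$ be the matrix of $\nabla F^K$ in the frame $(o_1,\dots,o_N)$. The Gram–Schmidt action has divergence

$$
\operatorname{div}\tilde F^K=\operatorname{tr}A-\sum_{k<l}(A_{kk}-A_{ll})=N\operatorname{tr}A-2\sum_{k<N}(A_{11}+\dots+A_{kk}).
$$

Here $\operatorname{tr}A=O(1)$. Up to $O(1)$, the integral $\nu_K(A_{11}+\dots+A_{kk})$ is the growth rate of the volume spanned by the first $k$ vectors. This rate is at most $k\Lambda$. Thus

$$
-\nu_K(\operatorname{div}\tilde F^K)\le N(N-1)\Lambda+O(1).
$$

Suppose that $\Lambda$ is bounded above along a sequence $K\to\infty$. A weak limit $\nu$ of $\nu_K$ is then invariant under $\tilde S$ and satisfies Eq. (A5). For smooth $u$ and $h$, apply Eq. (A5) to $u\,\eta\arctan(h/\eta)$ and let $\eta\to0$. This shows that

$$
\tilde X_1h=\tilde X_2h=0\quad\nu\text{-almost everywhere on }\{h=0\}. \tag{A10}
$$

*Step 2: $\nu$ is carried by $\{y_1=y_2\}$.* We argue almost everywhere on $\{y_1\ne y_2\}$. Equation (A10) with $h=\sin\varphi$ shows that $\sin\varphi\ne0$ there.

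The flow of $S$ preserves $\varphi$, and its derivative is

$$
\mathrm{Id}+t\sin\varphi\;\mathsf N,\qquad\mathsf N=(\mathbf e_1+\mathbf e_2)(\mathbf e_1-\mathbf e_2)^{\mathsf T}.
$$

Let matrices act as derivations on $\xi_k=o_1\wedge\dots\wedge o_k$. Since $\mathsf N$ has rank one, the flow sends $\xi_k$ to the direction of $\xi_k+t\sin\varphi\,\mathsf N\xi_k$. Poincaré recurrence and the nilpotency of $\mathsf N$ force $\mathsf N\xi_k=0$ for every $k$.

Apply Eq. (A10) to the components of $\mathsf N\xi_k$. For $X=X_1,X_2$, it gives $\mathsf N\,\nabla X\,\xi_k=0$, and hence $[\mathsf N,\nabla X]\xi_k=0$. The matrix $\nabla X$ is diagonal. For at least one choice of $X$ its first two entries differ, and the commutator is then a nonzero multiple of

$$
\mathsf M=\mathbf e_1\mathbf e_2^{\mathsf T}+\mathbf e_2\mathbf e_1^{\mathsf T}.
$$

The equations $\mathsf M\xi_k=0$ for all $k$ make $\mathsf M$ strictly triangular in the frame. This is impossible for a nonzero symmetric matrix. Thus $\nu\{y_1\ne y_2\}=0$.

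*Step 3: contradiction.* The function $u=\sin(y_1-y_2)$ satisfies $Su=0$. Its stationarity identity therefore does not contain $K$ and passes to $\nu$. The noise terms vanish on $\{y_1=y_2\}$, which leaves $\nu(F_1-F_2)=0$.

If $N=2$, this says $\Omega_1=\Omega_2$, contrary to the hypothesis. If $N\ge3$, the flow of $S$ rotates $y_1$ and $y_2$ together at the nonzero speed $H(\tau_1-\tau_2)$ and fixes the other phases. All cosines that join the pair to other oscillators then have mean zero, so $\nu(F_1-F_2)=\Gamma\ne0$. This is again a contradiction. ∎
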